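\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\beps}{\boldsymbol\epsilon}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bDelta}{\boldsymbol\Delta}
\newcommand{\bX}{\mathbf X}
\newcommand{\bM}{\mathbf M}
\newcommand{\bV}{\mathbf V}
\newcommand{\bI}{\mathbf I}
\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\bff}{\mathbf f}
\newcommand{\bg}{\mathbf g}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
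\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\tA}{\mathsf A}
\newcommand{\tC}{\mathsf C}
\newcommand{\tW}{\mathsf W}
\newcommand{\spn}{\mathrm{sp}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Group $\ell_0$ versus Compact Convex Penalties: An Unconditional Prediction Gap for Linear and Second Order Cone Formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle \sloppy

\begin{abstract}
Consider fixed-design linear regression with Gaussian noise, in which $k$ out of $q$ groups of $T$ predictors are active. On every design, the Group~$\ell_0$ estimator has prediction error at most of order $\sigma^2k(T+\log q)/n$. It is computed by a mixed integer second order cone program, and we ask whether a convex penalty of moderate size, tailored to the design, can replace the integer variables. For all large $k$ we construct a design on which every penalty defined by a linear or second order cone program of size at most $q^{k^\delta}$ misses this rate by a factor of at least $\sqrt k$. Here $\delta>0$ is a universal constant. The bound holds with high probability under a fixed prior on the coefficients, at every signal-to-noise ratio of at least one, and along the entire regularization path. It uses no complexity-theoretic assumption. A second design has polynomially many predictors, and gives the factor $k^{2/5}$ against all such penalties of polynomial size. The results extend to formulations built from arbitrary low-dimensional convex constraints, but do not cover large semidefinite constraints. The proofs combine a lower bound on the Gaussian width of extended formulations with cancellation identities from algebraic complexity.
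\end{abstract}

\section{Introduction}

The main statistical argument for discrete optimization in sparse regression is that its prediction guarantees survive arbitrary correlation among the predictors. We examine this argument in the linear model
\begin{equation}\label{eq:model}
\by=\bX\bbeta^*+\beps,\qquad \beps\sim N(\mathbf 0,\sigma^2\bI_n),
\end{equation}
where $\bX$ is deterministic and its $p=qT$ columns form $q$ disjoint groups of size $T$. Let $G(\bbeta)$ count the nonzero groups of $\bbeta$. The Group~$\ell_0$ estimator $\widehat\bbeta_{\ell_0}$ solves
\begin{equation}\label{eq:l0}
\min_{\bbeta}~\|\by-\bX\bbeta\|^2\quad\text{s.t.}\quad G(\bbeta)\le k .
\end{equation}
Hazimeh, Mazumder and Radchenko \cite[Theorem 3]{HMR} show that if $G(\bbeta^*)\le k$, then for every $\bX$,
\begin{equation}\label{eq:rate}
\frac1n\|\bX\widehat\bbeta_{\ell_0}-\bX\bbeta^*\|^2\lesssim\sigma^2k\Big[\frac{T+\log q}{n}\Big]
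\end{equation}
with probability at least $1-q^{-k}$. They compute Group~$\ell_0$ estimators through second order cone programs with $q$ binary variables, and they present the design-free nature of \eqref{eq:rate} as an advantage over Group Lasso~\cite{YL}.

Group Lasso, however, is only one convex competitor. Since $\bX$ is known, one may reweight the groups, change the basis, add features, or use a tighter relaxation with many auxiliary variables. A design that defeats one penalty may be easy for another. The real question is therefore whether \emph{some} conic penalty of reasonable size, chosen with unlimited computation on $\bX$, always attains \eqref{eq:rate}. We prove that the answer is negative for linear and second order cone programs.

\smallskip
\noindent\textbf{Lower bounds for convex penalties.}
The closest result is due to Zhang, Wainwright and Jordan~\cite{ZWJ17}. They observe that earlier bad designs for the Lasso can be repaired by reweighting, construct a design that defeats all convex coordinate-separable penalties in their class, and ask about stronger convex relaxations. Bellec~\cite{Bellec} shows that the compatibility condition is necessary for fast rates of the Lasso. Kelner, Koehler, Meka and Rohatgi prove lower bounds for preconditioned Lasso programs under random designs~\cite{KKMR21}, and ask how many added features are needed to represent all sparse signals well~\cite{KKMR23}. These lower bounds can give larger gaps than ours, but each prescribes the form of the penalty. Celentano and Montanari~\cite{CM}, followed by Tan, Yang and Rush~\cite{TYR}, treat broad classes of convex penalties. Their results concern constant-factor gaps for random designs in proportional asymptotics. We are not aware of an earlier unconditional result that excludes the rate \eqref{eq:rate} for all polynomial-size linear programming penalties, even when $T=1$.

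\smallskip
\noindent\textbf{Computational hardness.}
A separate line of work covers all polynomial-time algorithms, at the price of unproved hypotheses. Some of it requires a sparse output~\cite{ZWJ14,LMW}. Other results rest on the hardness of lattice problems~\cite{GVV} or of sparse principal component analysis~\cite{BDT}. Our class of estimators is narrower, but the result is unconditional, the design is explicit, and the output may be dense.

\smallskip
\noindent\textbf{Extended formulations.}
Chandrasekaran and Jordan~\cite{CJ} proposed to study how statistical accuracy depends on the complexity of a convex relaxation. We measure complexity by the size of an extended formulation, following Yannakakis~\cite{Yan}. Related size lower bounds are known for approximations of convex bodies~\cite{LRT}, of the positive semidefinite cone~\cite{Fawzi,SP}, and of random constraint satisfaction problems~\cite{BCR}. The obstacle specific to regression is that the target in \eqref{eq:rate} is already linear in $k$. A sum of $k$ orthonormal columns has correlation at least $k^{-1/2}$ with one of them, and this is what the Lasso exploits. A hard design needs a very large family of sparse signals in which the columns nearly cancel. We obtain such families from the Coppersmith--Winograd identity~\cite{CW} and from Ryser's formula~\cite{Ryser}.

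\smallskip
\noindent\textbf{Contributions.}
The statistical results below are for model \eqref{eq:model} and sufficiently large $k$.
\begin{itemize}
\item We construct a design on which every penalty described by at most $q^{k^\delta}$ convex constraints, each of dimension at most $k^\delta$, loses a factor $\sqrt k$ relative to \eqref{eq:rate}. This holds at every signal-to-noise ratio of at least one, even with oracle tuning (Theorem~\ref{thm:main}).
\item We obtain the factor $k^{2/5}$ against all polynomial-size formulations with constraints of dimension at most $k^{1/30}$, on a $0/1$ design with $p$ polynomial in $n$ (Theorem~\ref{thm:poly}).
\item We give a general criterion under which a family of signals is hard for all small formulations (Theorem~\ref{thm:general}). The same argument bounds from below the optimality gap of small convex relaxations of Problem~\eqref{eq:l0} under pure noise (Corollary~\ref{cor:gap}).
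\end{itemize}

\smallskip
\noindent\textbf{Organization.}
Section~\ref{sec:problems} defines the estimators. Section~\ref{sec:theory} states the lower bounds and describes the designs. All proofs are in the appendix.

\smallskip
\noindent\textbf{Notation.}
We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. The vector $\bg$ is standard Gaussian. The symbol $\lesssim$ hides a universal constant, and $\mathrm{SNR}=\|\bX\bbeta^*\|^2/(n\sigma^2)$. A statement holds with probability at least $\pi$ if it holds on a measurable event of at least that probability.

\section{Optimization problems considered}\label{sec:problems}

\subsection{Penalties with a compact formulation}

\begin{definition}\label{def:form}
Let $N,b\ge1$. A set $K$ has an $(N,b)$-formulation if
\[
K=\{\Pi(\bx):~\bx\in E,~L_i(\bx)\in K_i\text{ for all }i\},
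\]
where $E$ is a finite-dimensional affine space, $\Pi$ and $L_i$ are affine maps, $i$ takes at most $N$ values, and each $K_i$ is a convex subset of a space of dimension at most $b$. A penalty $\Omega:\RR^p\to\RR\cup\{\infty\}$ has an $(N,b)$-formulation if its epigraph does. We call $N$ the size and $b$ the width.
\end{definition}

Auxiliary variables and linear equations are not counted, and the sets $K_i$ need not be computable. A constraint $\|\bx\|\le t$ in $\RR^d$ can be written as $(t_{j-1}^2+x_j^2)^{1/2}\le t_j$ for $j\in[d]$, with $t_0=0$ and $t_d=t$. Hence every penalty represented by a linear or second order cone program has width $3$, and its size is at most the total dimension of its cones.

Examples are Group Lasso with arbitrary weight matrices, its overlapping versions, the elastic net, the generalized Lasso, and the Big-M and perspective relaxations in~\cite{HMR}. The definition also admits convex coordinate-separable penalties, exponential and power cones, and semidefinite constraints on matrices of order at most $\sqrt b$.

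\subsection{Regularization paths}

The \emph{path} $\mathcal P(\Omega,\by)$ consists of all $\widehat\bbeta$ with $\Omega(\widehat\bbeta)<\infty$ that solve
\begin{equation}\label{eq:path}
\min_{\bbeta}~\|\by-\bX\bbeta\|^2\quad\text{s.t.}\quad\Omega(\bbeta)\le\Omega(\widehat\bbeta).
\end{equation}
For every $\lambda>0$, it contains the minimizers of $\|\by-\bX\bbeta\|^2+\lambda\Omega(\bbeta)$ and of $\|\by-\bX\bbeta\|+\lambda\Omega(\bbeta)$. It also contains the least squares estimators constrained to any sublevel set of $\Omega$. A lower bound over the path therefore applies to every tuning rule, including rules that use $\bbeta^*$.

\section{Statistical Theory}\label{sec:theory}

\subsection{The gap between Group $\ell_0$ and convex penalties}

\begin{thm}\label{thm:main}
There are universal constants $\delta\in(0,1)$, $C$ and $k_0$ with the following property. For every $k\ge k_0$ there is an integer $q$, with $k\le q\le\exp(k^{1/100})$, such that for every $T\in[q]$ there exist
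\begin{itemize}
\item an explicit design $\bX$ with $q$ groups of size $T$ and $n\le Tk^C$ rows, and
\item a finitely supported random vector $\bbeta^\circ$ with $G(\bbeta^\circ)\le k$ and $\|\bX\bbeta^\circ\|=1$,
\end{itemize}
for which the following holds with $N=q^{k^\delta}$ and $b=k^\delta$.

Fix $\sigma>0$, $\mathrm{SNR}\ge1$, and any list of at most $N$ penalties with $(N,b)$-formulations. Let $\bbeta^*=\sigma\sqrt{n\,\mathrm{SNR}}\,\bbeta^\circ$ be independent of the noise in \eqref{eq:model}. Then, with probability at least $1-1/N$, every $\widehat\bbeta$ on the path of every penalty in the list satisfies
\begin{equation}\label{eq:lower}
\frac1n\|\bX\widehat\bbeta-\bX\bbeta^*\|^2\ge\sqrt k\cdot\sigma^2k\Big[\frac{T+\log q}{n}\Big].
\end{equation}
\end{thm}

In Theorem~\ref{thm:main}, $\log q$ is a small power of $k$. The next result shows that a polynomial gap persists when all dimensions are polynomial in $k$.

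\begin{thm}\label{thm:poly}
Theorem~\ref{thm:main} also holds, with other universal constants, for a design with entries in $\{0,1\}$ that satisfies $k\le q\le k^C$ and $p\le n^C$. In this version $N=p^{\delta\log\log p}$, $b=k^{1/30}$, and the factor $\sqrt k$ in \eqref{eq:lower} is replaced by $k^{2/5}$.
\end{thm}

\begin{remark}
The penalties may depend on $\bX$, $k$, $\sigma$, $\mathrm{SNR}$ and the distribution of $\bbeta^\circ$. The choice of a penalty from the list, and of a point on its path, may also depend on $\by$ and $\bbeta^*$. By averaging, for each list there is a deterministic $\bbeta^*$ at which \eqref{eq:lower} holds with probability at least $1-1/N$. At the same $\bbeta^*$, Group~$\ell_0$ satisfies \eqref{eq:rate}.
\end{remark}

\begin{remark}
Rescaling the columns of $\bX$ maps the class of penalties to itself. Both theorems therefore hold with all columns normalized to length $\sqrt n$. Within each group, the columns of our designs are orthogonal.
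\end{remark}

\begin{remark}
Consider the perspective penalty $\Omega(\bbeta)=\min_{\bz\in P}\sum_j\|\bbeta_j\|^2/z_j$, where $\bbeta_j$ is the $j$th group and $P\subseteq[0,1]^q$ is a polytope that does not depend on $\by$. Theorem~\ref{thm:main} covers every $P$ obtained from polynomially many inequalities by $o(k^\delta)$ rounds of the Sherali--Adams hierarchy. This supports the conjecture on hierarchies in~\cite{ZWJ17}. It does not address the part of that conjecture that concerns the Lasserre hierarchy.
\end{remark}

Approximate solutions of Problem~\eqref{eq:l0} keep the rate \eqref{eq:rate} when their objective value is certified to within order $\sigma^2k(T+\log q)$ of the optimum; see \cite[Corollary 2]{HMR}. A single small relaxation cannot always provide such a certificate, even if it relaxes the quadratic term as well.

\begin{cor}\label{cor:gap}
Take $\bX$, $N$ and $b$ from Theorem~\ref{thm:main}, and let $\bbeta^*=\mathbf 0$. Let $H$ be a nonrandom function with an $(N,b)$-formulation, such that $H(\bbeta)\le\|\bX\bbeta\|^2$ whenever $G(\bbeta)\le k$. Define
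\[
LB=\inf_{\bbeta}\big\{\|\by\|^2-2\langle\by,\bX\bbeta\rangle+H(\bbeta)\big\}.
\]
With probability at least $1-2/N$, the optimal value of Problem~\eqref{eq:l0} exceeds $LB$ by at least $\sigma^2k^{3/2}(T+\log q)$.
\end{cor}

\subsection{A general lower bound}

The proofs use one property of the signal distribution.

\begin{definition}\label{def:spread}
A finitely supported random unit vector $\bu$ is $(\alpha,\varepsilon)$-spread if $\PP(|\langle\ba,\bu\rangle|>\alpha)\le\varepsilon$ for every unit vector $\ba$.
\end{definition}

In the next two results, $\alpha>0$ and $N,b,D\ge1$ satisfy
\begin{equation}\label{eq:theta}
N(b+1)\le e^D\qquad\text{and}\qquad\theta:=\frac1{6\alpha(\sqrt b+2\sqrt D)}\ge12\sqrt D .
\end{equation}
The first says that a small formulation which comes close to a spread family must also contain points that are strongly aligned with the noise.

\begin{prop}\label{prop:width}
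Assume \eqref{eq:theta}. Let $\bu$ be $(\alpha,\alpha^2e^{-D})$-spread in $\RR^n$, and let $\rho>0$. Suppose that $K\subseteq\RR^n$ has an $(N,b)$-formulation and contains a point within distance $\rho/20$ of every possible value of $\rho\bu$. Then, with probability at least $1-4e^{-D}$ over $\bg$, there is $\bv\in K$ with
\[
\|\bv\|\le1.6\rho\qquad\text{and}\qquad\langle\bg,\bv\rangle\ge\rho\theta/2 .
\]
\end{prop}

We construct $\bv$ as an affine combination whose weights are linear in $\bg$. The weights can be negative, but no single low-dimensional constraint detects this. The idea is a first-order form of pseudo-calibration~\cite{BHKKMP}, which was applied to linear programs in~\cite{BCR}. To handle arbitrary convex constraints we add barycentric spanners~\cite{AK}.

\begin{thm}\label{thm:general}
Assume \eqref{eq:theta}. In model \eqref{eq:model}, let $\bX\bbeta^*=\sigma\rho\bu$, where $\rho\ge\sqrt n$ and $\bu$ is $(\alpha,\alpha^2e^{-2D})$-spread and independent of the noise. Let $\Omega$ have an $(N,b)$-formulation. Then, with probability at least $1-7e^{-D}$,
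\[
\|\bX\widehat\bbeta-\bX\bbeta^*\|>\sigma\theta/20\qquad\text{for all }\widehat\bbeta\in\mathcal P(\Omega,\by).
\]
\end{thm}

It suffices to construct designs with groups of size one, as the following reduction shows. In $\bX_0\otimes\bI_T$, each column of $\bX_0$ generates one group.

\begin{cor}\label{cor:groups}
Let $\bu_0$ be $(\alpha_0,N^{-8})$-spread, and suppose that each of its values is a linear combination of at most $k$ columns of a matrix $\bX_0$. Suppose that $\max\{7,b+1,T,\alpha_0^{-2}\}\le N$ and, with $D=3\log N$, that
\begin{equation}\label{eq:R}
R:=\frac{10^{-7}\,T}{\alpha_0^2\,D\,(b+D)}\ge D .
\end{equation}
Then for $\bX=\bX_0\otimes\bI_T$ there is a random vector $\bbeta^\circ$ for which the conclusion of Theorem~\ref{thm:main} holds, with these $N$ and $b$, and with $\sigma^2R/n$ on the right-hand side of \eqref{eq:lower}.
\end{cor}

\subsection{The two designs}

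For Theorem~\ref{thm:poly}, fix a large constant $r$. The rows of $\bX_0$ are the $t$-element subsets $S$ of $[rt]$, the columns are the subsets $A$ with $|A|\ge t$, and column $A$ has entries $\bx_A(S)=\mathbf 1(S\subseteq A)$. For a coloring $c:[rt]\to[t]$, inclusion--exclusion gives
\begin{equation}\label{eq:ryser}
\mathbf 1\big(c(S)=[t]\big)=\sum_{I\subseteq[t]}(-1)^{t-|I|}\,\mathbf 1\big(S\subseteq c^{-1}(I)\big).
\end{equation}
This is Ryser's formula applied to the colorful sets of color coding~\cite{AYZ}. The signal on the left uses at most $2^t$ columns, but two random balanced colorings give signals whose correlation is only about $e^{-t}$. The gap in Theorem~\ref{thm:poly} comes from the inequality $e>2$.

For Theorem~\ref{thm:main}, the columns of $\bX_0$ are all tensors $\bw_1\otimes\dots\otimes\bw_r$ with nonzero, bounded integer factors. The signals are random linear images of one tensor of rank at most $k$, whose squared Frobenius norm exceeds its squared spectral norm by a factor larger than $k^{3/2}$. Here the gap comes from the inequality $2e^2>6^{3/2}$.

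\begin{remark}
For the design of Theorem~\ref{thm:main} with $T=1$, the proof gives $\alpha_0\le k^{-3/4}$. By a union bound, for any $q^{k^\delta}$ unit vectors there is a $k$-sparse signal whose correlation with each of them is at most $k^{-3/4}$ in absolute value. This gives a superpolynomial lower bound, at that correlation level, for the dictionaries studied in~\cite{KKMR23}.
\end{remark}

\section{Concluding Remarks}

The design-free guarantee of Group~$\ell_0$ cannot be recovered by least squares with a better linear or second order cone penalty of polynomial size. In this precise sense, the binary variables in the formulation of~\cite{HMR} are statistically necessary.

The result has limits. It is a worst-case statement, and our constants are far too large for it to describe practical sample sizes. It does not cover large semidefinite constraints, penalties constructed from $\by$ other than by selection from a fixed list, or refitting after the convex step. We also do not know the true size of the gap. In particular, it remains open whether polynomial-size formulations can always achieve an error of $\sigma^2\,\mathrm{poly}(k,T,\log q)/n$.

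\appendix
\section{Proofs}

We use the following standard bounds. For a fixed vector $\ba$, a fixed square matrix $\bM$ and $s\ge1$, each of
\begin{equation}\label{eq:gauss}
\langle\ba,\bg\rangle\le\|\ba\|\sqrt{2s},\qquad
\|\bM\bg\|\le\|\bM\|_F+\|\bM\|_{\rm op}\sqrt{2s},\qquad
\bg^\top\bM\bg\ge\tr\bM-4s\|\bM\|_F
\end{equation}
holds with probability at least $1-e^{-s}$. The first two follow from Gaussian concentration. The third is the usual deviation bound $2\|\bM\|_F\sqrt s+2\|\bM\|_{\rm op}s$ for Gaussian quadratic forms, applied to the symmetric part of $-\bM$; see~\cite{BLM}.

\subsection{Proof of Proposition~\ref{prop:width}}

Let $\mathcal U$ be the support of $\bu$. In this proof, $\EE$ denotes expectation over $\bu$ only. Condition \eqref{eq:theta} implies $\alpha D\le1/144$. For every unit vector $\ba$, Definition~\ref{def:spread} gives
\begin{equation}\label{eq:moments}
\EE|\langle\ba,\bu\rangle|\le2\alpha\qquad\text{and}\qquad\EE\langle\ba,\bu\rangle^2\le2\alpha^2 .
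\end{equation}
For each $\bu\in\mathcal U$, choose $\bv(\bu)\in K$ with $\|\bv(\bu)-\rho\bu\|\le\rho/20$. Choose also a feasible point $\bx(\bu)$ of the formulation with $\Pi(\bx(\bu))=\bv(\bu)$.

\smallskip
\textbf{Step 1: the candidate point.}
For each constraint $i$, the vectors $(1,L_i(\bx(\bu)))$, $\bu\in\mathcal U$, span a space of dimension at most $b+1$. Among them choose a basis of maximal volume, indexed by $\mathcal B_i\subseteq\mathcal U$. By Cramer's rule, each of these vectors is a combination of the basis with coefficients in $[-1,1]$. Put $\mathcal B=\bigcup_i\mathcal B_i$, so that $|\mathcal B|\le e^D$. We may assume that there is at least one constraint, so that $\mathcal B$ is nonempty.

Let $\nu$ be the equal mixture of the law of $\bu$ and the uniform distribution on $\mathcal B$. Define $\bar\bx=\EE_\nu\bx(\bu)$, $\bar\bv=\EE_\nu\bv(\bu)$ and
\[
\bx_{\bg}=\bar\bx+\theta\,\EE\big[\langle\bg,\bu\rangle(\bx(\bu)-\bar\bx)\big].
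\]
This is an affine combination of the points $\bx(\bu)$, so it lies in $E$. Its image is
\[
\bv:=\Pi(\bx_{\bg})=\bar\bv+\theta\bM\bg,\qquad\text{where}\quad\bM=\EE\big[(\bv(\bu)-\bar\bv)\bu^\top\big].
\]

\textbf{Step 2: feasibility.}
Fix $i$, and let $P_i\subseteq K_i$ be the convex hull of the finitely many points $L_i(\bx(\bu))$. To prove that $L_i(\bx_{\bg})\in P_i$, it suffices to show that $\varphi(L_i(\bx_{\bg}))\ge0$ for every affine function $\varphi$ that is nonnegative on $P_i$. Writing $f(\bu)=\varphi(L_i(\bx(\bu)))\ge0$, we have
\begin{equation}\label{eq:test}
\varphi(L_i(\bx_{\bg}))=\EE_\nu f+\theta\langle\bg,\ba_\varphi\rangle,\qquad\ba_\varphi:=\EE\big[(f(\bu)-\EE_\nu f)\,\bu\big].
\end{equation}
The map $\varphi\mapsto\ba_\varphi$ is linear on the space of all affine functions and vanishes on constants. Its range $H_i$ is thus a nonrandom subspace of dimension at most $b$.

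If $\EE_\nu f=0$, then $f$ vanishes on $\mathcal U$ and \eqref{eq:test} equals zero. Otherwise we may assume that $\EE_\nu f=1$. Then $\EE f\le2$, and the choice of $\mathcal B_i$ gives
\[
\max_{\mathcal U}f\le\sum_{\bu\in\mathcal B_i}f(\bu)\le2|\mathcal B|\le2e^D .
\]
For a unit vector $\ba$, we split according to whether $|\langle\ba,\bu\rangle|\le\alpha$ and obtain
\[
\EE\big[f(\bu)|\langle\ba,\bu\rangle|\big]\le2\alpha+2e^D\cdot\alpha^2e^{-D}\le4\alpha .
\]
Together with \eqref{eq:moments}, this yields $\|\ba_\varphi\|\le6\alpha$.

By \eqref{eq:gauss}, the projection of $\bg$ onto $H_i$ has norm at most $\sqrt b+2\sqrt D$, except with probability $e^{-2D}$. On that event, the definition of $\theta$ makes \eqref{eq:test} nonnegative for all such $\varphi$ at once. A union bound over $i$ shows that $\bv\in K$ with probability at least $1-e^{-D}$.

\smallskip
\textbf{Step 3: alignment with the noise.}
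The vectors $\bv(\bu)$ and $\bar\bv$ have norm at most $1.05\rho$. By \eqref{eq:moments},
\[
\tr\bM=\EE\langle\bv(\bu),\bu\rangle-\langle\bar\bv,\EE\bu\rangle\ge0.95\rho-2.1\alpha\rho\ge0.9\rho .
\]
For any real function $\psi$, the Cauchy--Schwarz inequality and \eqref{eq:moments} give $\|\EE[\psi(\bu)\bu]\|^2\le2\alpha^2\EE\psi(\bu)^2$. Applying this to each row of $\bM$, we get
\[
\|\bM\|_F^2\le2\alpha^2\,\EE\|\bv(\bu)-\bar\bv\|^2\le(3\alpha\rho)^2 .
\]
By \eqref{eq:gauss} and \eqref{eq:theta}, with probability at least $1-3e^{-D}$,
\begin{align*}
\bg^\top\bM\bg&\ge0.9\rho-12\alpha D\rho\ge0.8\rho,\\
\theta\|\bM\bg\|&\le3\alpha\rho\,\theta\,(1+\sqrt{2D})\le\rho/2,\\
\langle\bg,\bar\bv\rangle&\ge-1.05\rho\sqrt{2D}\ge-\rho\theta/8 .
\end{align*}
These inequalities imply $\|\bv\|\le1.6\rho$ and $\langle\bg,\bv\rangle\ge\rho\theta/2$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

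Write $\by/\sigma=\rho\bu+\bg$, and put $K_\tau=\{\bX\bbeta/\sigma:\Omega(\bbeta)\le\tau\}$ for $\tau\in\RR$. These convex sets increase with $\tau$. Each is a linear image of an affine slice of the epigraph, and so has an $(N,b)$-formulation. Summing the second bound in \eqref{eq:moments} over an orthonormal basis gives $1\le2n\alpha^2$. Hence
\begin{equation}\label{eq:scales}
12\sqrt D\le\theta\le1/(18\alpha)\le\sqrt n\le\rho .
\end{equation}

For $\bu$ in the support, let $I(\bu)$ be the set of $\tau$ for which $K_\tau$ contains a point within distance $\theta/20$ of $\rho\bu$. Each $I(\bu)$ is empty, a right half-line, or all of $\RR$. We can therefore order the support so that $I(\bu_1)\supseteq I(\bu_2)\supseteq\cdots$. Let $j$ be the first index for which $\mathcal U'=\{\bu_1,\dots,\bu_j\}$ has probability at least $e^{-D}$. Conditioned on $\mathcal U'$, the vector $\bu$ is $(\alpha,\alpha^2e^{-D})$-spread. By the minimality of $j$, \eqref{eq:gauss} and \eqref{eq:scales}, the true signal and the noise satisfy
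\begin{equation}\label{eq:good}
I(\bu)\subseteq I(\bu_j),\qquad\langle\bg,\bu\rangle\le\theta/8,\qquad\|\bg\|\le2\rho
\end{equation}
with probability at least $1-3e^{-D}$. If $I(\bu_j)$ is empty, the first relation already proves the theorem.

Otherwise, choose a sequence $\tau_l\in I(\bu_j)$ such that every $\tau\in I(\bu_j)$ satisfies $\tau\ge\tau_l$ for all large $l$. Since $\theta\le\rho$, Proposition~\ref{prop:width} applies to $K_{\tau_l}$ and the conditional law on $\mathcal U'$. It gives an event $\mathcal E_l$ of probability at least $1-4e^{-D}$. With at least the same probability, infinitely many $\mathcal E_l$ occur. In that case, for \emph{every} $\tau\in I(\bu_j)$, there is
\begin{equation}\label{eq:v}
\bv\in K_\tau\quad\text{with}\quad\|\bv\|\le1.6\rho,\qquad\langle\bg,\bv\rangle\ge\rho\theta/2 .
\end{equation}

Suppose that this event and \eqref{eq:good} both hold. Let $\widehat\bbeta\in\mathcal P(\Omega,\by)$, and set $\tau=\Omega(\widehat\bbeta)$, $\widehat\bmu=\bX\widehat\bbeta/\sigma$ and $\bDelta=\widehat\bmu-\rho\bu$. Assume that $\|\bDelta\|\le\theta/20$. Then $\tau\in I(\bu)\subseteq I(\bu_j)$, so we may take $\bv$ from \eqref{eq:v}, and $\|\bv-\widehat\bmu\|\le3\rho$. By \eqref{eq:path}, $\widehat\bmu$ is the nearest point of $K_\tau$ to $\by/\sigma$. Therefore
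\begin{align*}
0\ge\langle\bg-\bDelta,\bv-\widehat\bmu\rangle
&=\langle\bg,\bv\rangle-\rho\langle\bg,\bu\rangle-\langle\bg,\bDelta\rangle-\langle\bDelta,\bv-\widehat\bmu\rangle\\
&\ge\rho\theta\Big(\frac12-\frac18-\frac2{20}-\frac3{20}\Big)>0,
\end{align*}
a contradiction. \qed

\subsection{Proof of Corollary~\ref{cor:groups}}

Let $\bxi$ be uniform on $\{\pm T^{-1/2}\}^T$ and independent of $\bu_0$, and put $\bu=\bu_0\otimes\bxi$. Write $\bu_0=\bX_0\bbeta_0$, where $\bbeta_0$ has at most $k$ nonzero entries. Then $\bbeta^\circ=\bbeta_0\otimes\bxi$ satisfies $\bX\bbeta^\circ=\bu$ and $G(\bbeta^\circ)\le k$.

Identify a unit vector $\ba$ with a matrix $\mathbf A$ that has $T$ columns and $\|\mathbf A\|_F=1$, so that $\langle\ba,\bu\rangle=\langle\mathbf A\bxi,\bu_0\rangle$. Hoeffding's inequality in Hilbert space~\cite{Pinelis} states that $\PP(\|\mathbf A\bxi\|>s/\sqrt T)\le2e^{-s^2/2}$. Take $s=4\sqrt D$ and condition on $\bxi$. It follows that $\bu$ is $(\alpha,\varepsilon)$-spread, with
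\[
\alpha=4\alpha_0\sqrt{D/T}\qquad\text{and}\qquad\varepsilon=N^{-8}+2e^{-8D}\le3N^{-8}\le\alpha^2e^{-2D}.
\]
The last inequality uses $\alpha^2\ge16N^{-2}$ and $e^{-2D}=N^{-6}$. Since $(\sqrt b+2\sqrt D)^2\le5(b+D)$,
\begin{equation}\label{eq:thetaR}
\theta^2\ge\frac{T}{2880\,\alpha_0^2D(b+D)}\ge400R\ge400D .
\end{equation}
Also $N(b+1)\le N^2\le e^D$, so \eqref{eq:theta} holds. Apply Theorem~\ref{thm:general} with $\rho=\sqrt{n\,\mathrm{SNR}}$ to each penalty in the list. The total failure probability is at most $7N\cdot N^{-3}\le1/N$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

For a tensor $\tA$ of order $r$, let $\|\tA\|_{\spn}$ be the maximum of $\langle\tA,\bx_1\otimes\dots\otimes\bx_r\rangle$ over unit vectors. For $r\ge3$, define
\[
\kappa_r=\frac{2r}{r-1}\Big(1-\frac2r\Big)^{-(r-2)},
\]
which tends to $2e^2$ as $r\to\infty$. The next two lemmas are proved in Sections~\ref{sec:tensor} and~\ref{sec:embed}.

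\begin{lem}\label{lem:tensor}
Let $r\ge3$, let $t$ be a positive multiple of $\binom r2$, and put $m=\binom{t}{2t/r}4^{2t/r}$. There is a nonzero tensor $\tA\in(\RR^m)^{\otimes r}$ such that
\begin{itemize}
\item[(a)] $\tA$ is a linear combination of at most $(2rt+1)6^t$ tensors $\bff^{\otimes r}$, with $\bff\in\mathbb Z^m$ and $\|\bff\|_\infty\le(2rt)^{2t}$;
\item[(b)] $\|\tA\|_{\spn}^2\le(t+1)^{\binom r2}\kappa_r^{-t}\,\|\tA\|_F^2$.
\end{itemize}
\end{lem}

\begin{lem}\label{lem:embed}
Let $\tA\in(\RR^m)^{\otimes r}$ be nonzero, $h=4rm^2$ and $s\ge h$. Let $\bV_1,\dots,\bV_r$ be independent uniform sign matrices of size $h\times m$, and put $\bz=(\bV_1\otimes\dots\otimes\bV_r)\tA$. There is an event $\mathcal G$, with $\PP(\mathcal G)\ge1/2$, on which $\bz\neq\mathbf 0$. Conditioned on $\mathcal G$, the vector $\bz/\|\bz\|$ is $(\alpha,e^{-s})$-spread with
\[
\alpha=C_r\,(s/h)^{r/2}\,\|\tA\|_{\spn}/\|\tA\|_F ,
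\]
where $C_r$ depends only on $r$.
\end{lem}

\textbf{Constants.}
We have $2e^2>14.77>14.70>6^{3/2}$, and $\zeta_r:=(2er)^{4/r}$ tends to one. We can therefore fix $r$, and then $\delta\in(0,1)$, so that
\begin{equation}\label{eq:constants}
\zeta_r<6^{1/100}\qquad\text{and}\qquad\kappa_r\,\zeta_r^{-3}>6^{3/2+(r+2)\delta}.
\end{equation}
Let $t$ be the largest multiple of $\binom r2$ with $(2rt+1)6^t\le k$, so that $k=6^te^{o(t)}$. Below, $o(t)$ refers to $k\to\infty$ and is uniform in $T$.

\smallskip
\textbf{The design.}
Take $m$ and $\tA$ from Lemma~\ref{lem:tensor}, and put $h=4rm^2$ and $B=m(2rt)^{2t}$. Let $\bX_0$ have one column $\bw_1\otimes\dots\otimes\bw_r\in\RR^{h^r}$ for each $r$-tuple of nonzero vectors in $\{-B,\dots,B\}^h$. Thus $q=((2B+1)^h-1)^r$. Since $4^{2t/r}\le m\le(2er)^{2t/r}$ and $\log B=O(t\log t)$,
\[
4^{2t/r}\le h\le\zeta_r^te^{o(t)}\qquad\text{and}\qquad h\le\log q\le he^{o(t)} .
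\]
For large $k$, this gives $k\le q\le\exp(k^{1/100})$. The design $\bX_0\otimes\bI_T$ has $n=Th^r\le Tk^C$ rows.

\smallskip
\textbf{The signals.}
Let $N=q^{k^\delta}$, $b=k^\delta$ and $s=8\log N\ge h$. Let $\bu_0$ have the conditional distribution in Lemma~\ref{lem:embed}. By Lemma~\ref{lem:tensor}(a), $\bz$ is a combination of at most $k$ tensors $\bV_1\bff\otimes\dots\otimes\bV_r\bff$. Each of them is zero or a column of $\bX_0$. Because $s/h=k^\delta e^{o(t)}$, Lemmas~\ref{lem:tensor}(b) and~\ref{lem:embed} show that $\bu_0$ is $(\alpha_0,N^{-8})$-spread for some $\alpha_0$ with
\[
\alpha_0^{-2}=\kappa_r^t\,k^{-r\delta}e^{o(t)} .
\]
As $\log N\ge k^\delta$ and $T\le q$, we have $\max\{7,b+1,T,\alpha_0^{-2}\}\le N$ for large $k$. Further, $b\le D=3\log N=k^\delta he^{o(t)}$ and $T+\log q\le The^{o(t)}$. The quantity $R$ in \eqref{eq:R} therefore satisfies
\[
\frac{R}{k^{3/2}(T+\log q)}\ge\frac{\kappa_r^t\,e^{o(t)}}{k^{3/2+(r+2)\delta}\,h^3}\ge\Big(\frac{\kappa_r\zeta_r^{-3}}{6^{3/2+(r+2)\delta}}\Big)^te^{o(t)} .
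\]
By \eqref{eq:constants}, the right-hand side tends to infinity. For large $k$ we get $R\ge k^{3/2}(T+\log q)\ge D$, and Corollary~\ref{cor:groups} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:tensor}}\label{sec:tensor}

We use the order-$r$ version of the Coppersmith--Winograd tensor~\cite{CW,CVZ}. Let $\be_0,\dots,\be_4$ be the standard basis of $\RR^5$. Define $\tW\in(\RR^5)^{\otimes r}$ as the sum, over pairs $\{a,a'\}\subseteq[r]$ and letters $i\in[4]$, of the basis tensor with $\be_i$ in positions $a,a'$ and $\be_0$ elsewhere.

The Kronecker product of two order-$r$ tensors is the order-$r$ tensor with entries
\[
(\tW\boxtimes\tC)_{(i_1,j_1),\dots,(i_r,j_r)}=\tW_{i_1\dots i_r}\tC_{j_1\dots j_r}.
\]
Each index of $\tW^{\boxtimes t}$ is a word in $\{0,\dots,4\}^t$. Let $\tA$ be the restriction of $\tW^{\boxtimes t}$ to the $m$ words with exactly $2t/r$ nonzero letters.

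\smallskip
\textbf{Part (a).}
Expansion in powers of $x$ gives
\[
\tW(x):=x\sum_{i=1}^4(\be_0+x\be_i)^{\otimes r}-\Big(\be_0+x^2\sum_{i=1}^4\be_i\Big)^{\otimes r}+(1-4x)\,\be_0^{\otimes r}=x^3\,\tW+O(x^4).
\]
Hence $\tW^{\boxtimes t}$ is the coefficient of $x^{3t}$ in the polynomial $\tW(x)^{\boxtimes t}$, whose degree is at most $2rt$. By interpolation, as in~\cite{Bini}, it is a linear combination of the values of this polynomial at $x=0,1,\dots,2rt$.

At each of these points, $\tW(x)$ is a combination of six $r$th tensor powers of integer vectors with entries bounded by $(2rt)^2$. Since $\bff^{\otimes r}\boxtimes(\bff')^{\otimes r}=(\bff\otimes\bff')^{\otimes r}$, the tensor $\tW(x)^{\boxtimes t}$ is a combination of $6^t$ such powers, with entries bounded by $(2rt)^{2t}$. Restricting the vectors to the $m$ chosen words proves (a).

\smallskip
\textbf{Part (b).}
The nonzero entries of $\tW^{\boxtimes t}$ equal one. They correspond to choices of a pair and a letter for each of the $t$ coordinates. If every pair is chosen equally often, each of the $r$ words has $2t/r$ nonzero letters, and the entry belongs to $\tA$. The balanced multinomial coefficient is the largest of at most $(t+1)^{\binom r2}$ coefficients whose sum is $\binom r2^t$. Therefore
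\begin{equation}\label{eq:frob}
\|\tA\|_F^2\ge(t+1)^{-\binom r2}\,\big(2r(r-1)\big)^t .
\end{equation}

By Banach's theorem~\cite{Banach}, the spectral norm of the symmetric tensor $\tW$ equals $\max_{\|\bx\|=1}|\langle\tW,\bx^{\otimes r}\rangle|$. As $\langle\tW,\bx^{\otimes r}\rangle=\binom r2x_0^{r-2}(x_1^2+\dots+x_4^2)$,
\[
\|\tW\|_{\spn}=\binom r2\max_{0\le w\le1}w(1-w)^{(r-2)/2}=(r-1)\Big(1-\frac2r\Big)^{(r-2)/2}.
\]
We next use the multiplicativity argument for nonnegative tensors in~\cite{ZCH}. For any tensor $\tC$ and unit vectors $\bx_a=(x_a(i,j))$,
\[
\langle\tW\boxtimes\tC,\bx_1\otimes\dots\otimes\bx_r\rangle\le\|\tC\|_{\spn}\sum_{i_1,\dots,i_r}\tW_{i_1\dots i_r}\prod_{a=1}^r\|x_a(i_a,\cdot)\|\le\|\tC\|_{\spn}\|\tW\|_{\spn}.
\]
Restriction does not increase the spectral norm, so $\|\tA\|_{\spn}\le\|\tW\|_{\spn}^t$. Since $2r(r-1)/\|\tW\|_{\spn}^2=\kappa_r$, inequality \eqref{eq:frob} gives (b). \qed

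\subsection{Proof of Lemma~\ref{lem:embed}}\label{sec:embed}

Let $\mathcal G$ be the event that $\|\bV_a^\top\bV_a/h-\bI\|_F\le3/4$ for all $a\in[r]$. Each of these squared norms has mean $m(m-1)/h\le1/(4r)$, so Markov's inequality gives $\PP(\mathcal G)\ge5/9$. On $\mathcal G$ we have $\bV_a^\top\bV_a\succeq(h/4)\bI$, and hence
\begin{equation}\label{eq:znorm}
\|\bz\|\ge(h/4)^{r/2}\|\tA\|_F .
\end{equation}

For an order-$r$ tensor $\tC$ and a partition $\mathcal J$ of $[r]$, define
\[
\|\tC\|_{\mathcal J}=\max\sum_{\mathbf i}\tC_{\mathbf i}\prod_{J\in\mathcal J}x^J(\mathbf i_J),
\]
where $\mathbf i_J=(i_a)_{a\in J}$ and each array $x^J$ has Frobenius norm one. Lata{\l}a's theorem~\cite{Latala} states that, for independent standard Gaussian vectors $\bg_1,\dots,\bg_r$ and $s\ge2$,
\begin{equation}\label{eq:latala}
\big(\EE|\langle\tC,\bg_1\otimes\dots\otimes\bg_r\rangle|^s\big)^{1/s}\le C_r'\sum_{\mathcal J}s^{|\mathcal J|/2}\|\tC\|_{\mathcal J},
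\end{equation}
where $C_r'$ depends only on $r$. Conditioning on the signs of the Gaussian entries and using Jensen's inequality gives the same bound for uniform sign vectors, with an extra factor $(\pi/2)^{r/2}$.

Fix a unit vector $\ba\in(\RR^h)^{\otimes r}$. Regard each $\bV_a$ as a sign vector indexed by $[h]\times[m]$. Then $\langle\ba,\bz\rangle$ is the multilinear form in \eqref{eq:latala} with $\tC=\ba\boxtimes\tA$. We claim that
\begin{equation}\label{eq:partition}
\|\ba\boxtimes\tA\|_{\mathcal J}\le\|\tA\|_{\mathcal J}\le m^{(r-|\mathcal J|)/2}\|\tA\|_{\spn}.
\end{equation}
For the first inequality, sum over the indices of $\tA$ and then apply the Cauchy--Schwarz inequality:
\[
\sum_{\mathbf i,\mathbf j}a_{\mathbf i}\tA_{\mathbf j}\prod_{J}x^J(\mathbf i_J,\mathbf j_J)\le\|\tA\|_{\mathcal J}\sum_{\mathbf i}|a_{\mathbf i}|\prod_J\|x^J(\mathbf i_J,\cdot)\|_F\le\|\tA\|_{\mathcal J}.
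\]
For the second, split a unit tensor in $(\RR^m)^{\otimes|J|}$ into its $m^{|J|-1}$ fibers along the last index. This writes it as a sum of rank-one tensors whose norms add up to at most $m^{(|J|-1)/2}$. Multiplying over $J\in\mathcal J$ proves \eqref{eq:partition}.

Since $m\le s$, inequalities \eqref{eq:latala} and \eqref{eq:partition} give
\[
(\EE|\langle\ba,\bz\rangle|^s)^{1/s}\le L:=C_r''s^{r/2}\|\tA\|_{\spn}.
\]
By Markov's inequality, $\PP(|\langle\ba,\bz\rangle|>2eL\mid\mathcal G)\le2(2e)^{-s}\le e^{-s}$. Combining this with \eqref{eq:znorm} proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}

The numbers $\vartheta_r=(r!)^{1/r}/r$ tend to $1/e$, and $2^{1.44}<e$. Fix $r\ge2$ and $\eta\in(0,1/4)$ with $\vartheta_r^{1-\eta}\le2^{-1.44}$. Let $t=\lfloor\log_2k\rfloor$, and let $\bX_0$ be the inclusion matrix described before \eqref{eq:ryser}. Then $2^{rt-1}\le q\le2^{rt}$, and $\bX_0\otimes\bI_T$ has $n=T\binom{rt}{t}$ rows. For large $k$ this gives $k\le q\le k^r$, $T2^t\le n\le Tk^r$ and $p\le n^r$.

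Let $c$ be uniform among the colorings that use each of the $t$ colors $r$ times, and put
\[
\bu_0(S)=r^{-t/2}\,\mathbf 1\big(c(S)=[t]\big).
\]
This is a unit vector. By \eqref{eq:ryser}, it is a combination of at most $2^t\le k$ columns; the terms with $|c^{-1}(I)|<t$ vanish.

\smallskip
\textbf{Overlap of two signals.}
Let $c'$ and $\bu_0'$ be an independent copy. Counting the sets that are colorful under both colorings shows that $\langle\bu_0,\bu_0'\rangle$ is the permanent of the matrix with entries $Q_{ab}=|c^{-1}(a)\cap c'^{-1}(b)|/r$.

Call row $a$ good if $c'$ is injective on $c^{-1}(a)$. A good row is $1/r$ times a $0/1$ vector with $r$ ones. Every other row is a convex combination of standard basis vectors. Br\`egman's theorem~\cite{Bregman} bounds the permanent of a $0/1$ matrix with positive row sums $d_a$ by $\prod_a(d_a!)^{1/d_a}$. Since the permanent is linear in each row,
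\[
\langle\bu_0,\bu_0'\rangle\le\vartheta_r^{\,\#\{\text{good rows}\}} .
\]

Let $j=\lceil\eta t\rceil$, which is at most $t/2$ for large $t$, and condition on $c$. If at least $j$ rows are not good, then there are $j$ pairs, lying in distinct color classes of $c$, that are all monochromatic under $c'$. There are at most $2^tr^{2j}$ choices of such pairs. For a fixed choice, reveal the colors under $c'$ one at a time. Each pair is monochromatic with conditional probability at most $(r-1)/(rt-2j+1)\le1/t$. Thus, for large $t$,
\begin{equation}\label{eq:overlap}
\PP\big(\langle\bu_0,\bu_0'\rangle>2^{-1.44t}\big)\le\omega:=2^t(r^2/t)^{\eta t}.
\end{equation}

\textbf{The signals are spread.}
Put $\alpha_0^2=2\cdot2^{-1.44t}$. Fix a unit vector $\ba$, and suppose that the event $\mathcal A=\{\langle\ba,\bu_0\rangle>\alpha_0\}$ has probability $\pi_0>0$. Let $\mathcal A'$ be the same event for $\bu_0'$. By \eqref{eq:overlap},
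\[
\alpha_0^2\le\big\|\EE[\bu_0\mid\mathcal A]\big\|^2=\EE\big[\langle\bu_0,\bu_0'\rangle\mid\mathcal A\cap\mathcal A'\big]\le\frac{\alpha_0^2}2+\frac{\omega}{\pi_0^2}.
\]
Hence $\pi_0^2\le2^{1.44t}\omega$. The same bound holds for $-\ba$, so $\bu_0$ is $(\alpha_0,t^{-\eta t/3})$-spread for large $t$.

\smallskip
\textbf{Conclusion.}
Let $\delta=\eta/(100r)$, $N=p^{\delta\log\log p}$ and $b=k^{1/30}$. Since $2^t\le p\le q^2\le e^{2rt}$, for large $k$ we have $p^2\le N\le t^{\eta t/24}$. Thus $\bu_0$ is $(\alpha_0,N^{-8})$-spread, and $\max\{7,b+1,T,\alpha_0^{-2}\}\le N$. Also $D=O(t\log t)$, so \eqref{eq:R} gives $R\ge Tk^{1.44-1/30-o(1)}$. Because $1.44-1/30>7/5$ and $\log q=O(\log k)$, we get $R\ge k^{7/5}(T+\log q)\ge D$ for large $k$. Corollary~\ref{cor:groups} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:gap}}

Take $\bu$, $\theta$ and $D$ from the proof of Corollary~\ref{cor:groups}, as applied in Theorem~\ref{thm:main}. By \eqref{eq:thetaR}, $\theta^2\ge400k^{3/2}(T+\log q)$. Write $\by=\sigma\bg$ and put $\rho=\theta/2$. The set $K=\{\bX\bbeta/\sigma:H(\bbeta)\le\sigma^2\rho^2\}$ has an $(N,b)$-formulation and contains every value of $\rho\bu$. By Proposition~\ref{prop:width}, with probability at least $1-4N^{-3}$,
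\[
LB\le\|\by\|^2-\sigma^2\rho\theta+\sigma^2\rho^2=\|\by\|^2-\sigma^2\theta^2/4 .
\]
There are at most $q^k$ subspaces spanned by $k$ groups. By \eqref{eq:gauss} and a union bound, with probability at least $1-q^{-k}$, the projection of $\bg$ onto each of them has norm at most $\sqrt{kT}+2\sqrt{k\log q}$. The optimal value of Problem~\eqref{eq:l0} is then at least $\|\by\|^2-5\sigma^2k(T+\log q)$. Subtracting the two bounds proves the claim, since $4N^{-3}+q^{-k}\le2/N$. \qed

\begin{thebibliography}{99}\small

\bibitem{AYZ} N. Alon, R. Yuster and U. Zwick. Color-coding. \emph{J. ACM}, 42, 1995.

\bibitem{AK} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.}, 74, 2008.

\bibitem{Banach} S. Banach. \"Uber homogene Polynome in $(L^2)$. \emph{Studia Math.}, 7, 1938.

\bibitem{BHKKMP} B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. \emph{SIAM J. Comput.}, 48, 2019.

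\bibitem{Bellec} P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.

\bibitem{Bini} D. Bini. Relations between exact and approximate bilinear algorithms. Applications. \emph{Calcolo}, 17, 1980.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{Bregman} L. M. Br\`egman. Some properties of nonnegative matrices and their permanents. \emph{Soviet Math. Dokl.}, 14, 1973.

\bibitem{BCR} J. Brown-Cohen and P. Raghavendra. Extended formulation lower bounds for refuting random CSPs. \emph{SODA}, 2020.

\bibitem{BDT} R.-D. Buhai, J. Ding and S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. \emph{COLT}, 2024.

\bibitem{CM} M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.}, 50, 2022.

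\bibitem{CJ} V. Chandrasekaran and M. I. Jordan. Computational and statistical tradeoffs via convex relaxation. \emph{Proc. Natl. Acad. Sci. USA}, 110, 2013.

\bibitem{CVZ} M. Christandl, P. Vrana and J. Zuiddam. Asymptotic tensor rank of graph tensors: beyond matrix multiplication. \emph{Comput. Complexity}, 28, 2019.

\bibitem{CW} D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. \emph{J. Symbolic Comput.}, 9, 1990.

\bibitem{Fawzi} H. Fawzi. On polyhedral approximations of the positive semidefinite cone. \emph{Math. Oper. Res.}, 46, 2021.

\bibitem{GVV} A. Gupte, N. Vafa and V. Vaikuntanathan. Sparse linear regression and lattice problems. \emph{TCC}, 2024.

\bibitem{HMR} H. Hazimeh, R. Mazumder and P. Radchenko. Grouped variable selection with discrete optimization: computational and statistical perspectives. arXiv:2104.07084, 2021.

\bibitem{KKMR21} J. Kelner, F. Koehler, R. Meka and D. Rohatgi. On the power of preconditioning in sparse linear regression. \emph{FOCS}, 2021.

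\bibitem{KKMR23} J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Feature adaptation for sparse linear regression. \emph{NeurIPS}, 2023.

\bibitem{Latala} R. Lata{\l}a. Estimates of moments and tails of Gaussian chaoses. \emph{Ann. Probab.}, 34, 2006.

\bibitem{LMW} H. Lin, V. Mirrokni and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

\bibitem{LRT} A. E. Litvak, M. Rudelson and N. Tomczak-Jaegermann. On approximation by projections of polytopes with few facets. \emph{Israel J. Math.}, 203, 2014.

\bibitem{Pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22, 1994.

\bibitem{Ryser} H. J. Ryser. \emph{Combinatorial Mathematics}. Mathematical Association of America, 1963.

\bibitem{SP} D. Song and P. A. Parrilo. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. \emph{Math. Program.}, 198, 2023.

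\bibitem{TYR} B. Tan, A. Yang and C. Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432, 2026.

\bibitem{Yan} M. Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.}, 43, 1991.

\bibitem{YL} M. Yuan and Y. Lin. Model selection and estimation in regression with grouped variables. \emph{J. R. Stat. Soc. Ser. B}, 68, 2006.

\bibitem{ZWJ14} Y. Zhang, M. J. Wainwright and M. I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{COLT}, 2014.

\bibitem{ZWJ17} Y. Zhang, M. J. Wainwright and M. I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Stat.}, 11, 2017.

\bibitem{ZCH} H. Zhu, L. Chen and M. Hayashi. Additivity and non-additivity of multipartite entanglement measures. \emph{New J. Phys.}, 12, 2010.

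\end{thebibliography}

\end{document}
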